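# Delayed Bandit Online Learning with Local Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adversarial online learning when feedback is delayed by $\tau$ slots and the learner may move each request by at most $M$ slots. Shamir and Szlak showed that a window $M$ of order $\tau^2$ restores $\sqrt T$ regret under full information. They hypothesized that no window $M=O(\tau)$ improves significantly on $\sqrt{\tau T}$. We show that, for finitely many actions or in any fixed dimension, a window $M$ removes exactly $2M$ slots of delay. With $\Delta=\max\{\tau-2M,0\}$, the minimax regret of the $K$-armed bandit is
$$\Theta\Big(\min\big\{T,\ \sqrt{KT}+\sqrt{\Delta T\ln K}+\tau\ln K\big\}\Big)$$
for all $K$, $T$ and $M\le 3\tau/4$. For larger windows, the same holds up to the factor $\ln K$ in the last term. We also obtain the corresponding rate for experts, upper bounds for time-varying delays, and regret $(1+o(1))\sqrt{(\Delta+1)T}$ for Lipschitz convex losses. The last constant is optimal for $M\le\tau/2$ in dimension at least two.

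## 1 Introduction

A learner that serves a stream of requests often has to act before it hears about its recent decisions. A recommender displays many items before the first click is reported, and a router forwards many packets before one is acknowledged. With i.i.d. losses, a delay of $\tau$ slots typically adds a lower-order term to the regret. With adversarial losses, it raises the regret over $T$ slots from $\sqrt T$ to $\sqrt{\tau T}$.

Many such systems can buffer requests and answer them slightly out of order. Shamir and Szlak [15] modeled this by letting the learner move each request by at most $M$ slots. For convex losses with full information, they proved regret $O(\sqrt{T(1+\tau^2/M)})$ when $M\ge\tau$. For linear losses on an interval, they proved regret $\Omega(\sqrt{\tau T})$ when $M\le\tau/3$. They hypothesized that the latter rate persists for all $M=O(\tau)$, and asked whether $M=\Omega(\tau^2)$ is needed for $\sqrt T$ regret [15, Secs. 4 and 5].

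We determine what reordering is worth in multi-armed bandits (MAB), in prediction with experts, and in online convex optimization (OCO) of fixed dimension. In all three, the delay leaves the leading term of the regret at $M=\lceil\tau/2\rceil$. With so small a window, every request still misses about $\tau/2$ of its predecessors. Our algorithms therefore imitate a better-informed learner only *on average* over a random permutation: a few postponed requests overreact to recent feedback, and so make up for the requests that cannot react.

### 1.1 Related works

**Delayed learning in a fixed order.** The $\sqrt{(\tau+1)T}$ rate under full information is due to [18], whose interleaving of independent learners we use in Section 4. Time-varying delays are treated in [11, 13], and i.i.d. losses in [2, 11]. For MAB, a line of work including [7, 12, 17] led to the bound $O(\sqrt{KT}+\sqrt{D_0\ln K})$ of [19], where $D_0$ is the total delay. We adopt the regularizer of [19]. Bounds on the ratio between a stale and a current distribution appear in [7, 12, 17], and our Lemmas 2 and 6 are of this type.

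**Learning with reordered losses.** The closest work is [15]. Its upper bound is dimension-free, but requires full information and improves on $\sqrt{\tau T}$ only for $M\gg\tau$. Delayed prediction after a uniform shuffle of the entire sequence is studied in [4]. We know of no earlier bandit guarantee that benefits from local permutations.

**Randomized estimates and exponential weights.** Reweighting a random subset of rounds is standard in label-efficient prediction [8]. Adding a correction with small probability and inflating it accordingly is a known debiasing device [14]. Our OCO algorithm uses exponential weights with a Gaussian prior [10], analyzed with the volume argument found in [9].

### 1.2 Contributions

**c1)** A swapped follow-the-regularized-leader (SFTRL) algorithm is developed for MAB and experts. For delays $d_t\le\tau$, its regret depends on $\sum_t\max\{d_t-2M,0\}$ in place of $\sum_t d_t$, at an additive cost of $O(\tau\ln K)$.

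**c2)** A swapped Gibbs sampling (SGS) algorithm is developed for OCO, with regret $(1+o(1))\sqrt{(\Delta+1)T}$. This refutes the hypothesis of [15] in every fixed dimension, including the one-dimensional game used for their lower bound.

**c3)** Lower bounds show that the saving of $2M$ slots cannot be increased, and that the term $\tau\ln K$ is necessary for $M\le3\tau/4$.

**Notational conventions.** The $k$th entry of a vector $x$ is $x(k)$, and that of a vector-valued map $p(L)$ is $p_k(L)$. Vector inequalities are entrywise, as are $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Losses and their estimates are zero at indices outside $\{1,\dots,T\}$.

## 2 Problem statements

### 2.1 MAB, experts and OCO

An oblivious adversary fixes the losses of $T$ requests before the game starts.

**MAB and experts.** Request $t$ has a loss vector $\ell_t\in[0,1]^K$, where $K\ge2$. The learner answers it with an arm $a_t$. The feedback is $\ell_t(a_t)$ in MAB and the whole vector $\ell_t$ with experts. The regret is
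$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(a_t)-\min_k\sum_{t=1}^T\ell_t(k).$$

**OCO.** Let $\mathcal X$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^n$, with nonempty interior. Request $t$ has a convex $1$-Lipschitz loss $f_t:\mathcal X\to\mathbb R$. The learner answers with $x_t\in\mathcal X$, and the feedback is $f_t$, as in [15]. Regret is measured against the best point of $\mathcal X$. For radius $R$ and Lipschitz constant $G$, all bounds scale by $RG$.

### 2.2 Delays and local permutations

Let $\tau,M\ge1$ be integers. The adversary also fixes delays $d_t\in\{0,\dots,\tau\}$. Before play, the learner draws a permutation $\sigma$ of $\{1,\dots,T\}$ with $|\sigma(t)-t|\le M$ for all $t$. Request $t$ is answered in slot $\sigma(t)$. Its feedback, labeled by $t$, arrives at the end of slot $\sigma(t)+d_t$. Thus request $s$ is *visible* to request $t$ if
$$\sigma(s)+d_s<\sigma(t).\tag{1}$$
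The model of [15] is the case $d_t\equiv\tau$.

Define the residual delays and related quantities by
$$r_t=(d_t-2M)_+,\qquad D_M=\sum_{t=1}^Tr_t,\qquad \Delta=(\tau-2M)_+ .$$
The learner knows $T$, $\tau$, $M$ and a bound $D\ge D_M$, but need not know the individual delays. For constant delays, take $D=\Delta T$.

**Why is a small window hard to use?** Suppose that $d_t\equiv\tau$ and $M<\tau$. Request $t>\tau$ is answered by slot $t+M$, when at most $t+M-\tau-1$ feedback messages have arrived. Hence it misses at least $\tau-M$ predecessors under every permutation, and an algorithm designed for delay $\tau-2M$ cannot simply be run on a reordered sequence.

However, any single pair $s<t$ with $s+\Delta<t$ can be made to satisfy (1), by advancing $s$ and postponing $t$. We will show that it suffices to do this for each pair with constant probability.

## 3 SFTRL for MAB and experts

**Random swaps.** Set
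$$m=\min\{M,\lceil\tau/2\rceil\},\qquad W=\tau+2m\le3\tau .$$
Note that $r_t=(d_t-2m)_+$. Draw independent fair bits $b_1,\dots,b_T$. For each $t\le T-m$, exchange requests $t$ and $t+m$ if $(b_t,b_{t+m})=(1,0)$. These exchanges are disjoint, because a lower endpoint has bit $1$ and an upper endpoint has bit $0$. They therefore define an admissible permutation $\sigma$.

Let $I_s$ indicate that $s$ is advanced, and let $J_t$ indicate that $t$ is postponed. Call $t$ *interior* if $W+m<t\le T-m$. At most $W+2m\le5\tau$ requests are not interior. Finally, let
$$S_t=\{s\ge1:\ s\ge t-W,\ s+r_s<t\}.$$
This set is not random, and it has at most $W$ elements.

**The stale distribution.** For $\eta>0$ and $\gamma\in(0,\infty]$, let
$$\phi(x)=\frac{x\ln x}{\eta}-\frac{4\sqrt x}{\gamma},\qquad \Phi(L)=\min_p\Big\{p^\top L+\sum_k\phi(p(k))\Big\},$$
where $p$ ranges over the probability simplex. Denote the minimizer by $p(L)$. Given loss estimates $\hat\ell_s$, write
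$$\hat L_t=\sum_{s\le t}\hat\ell_s,\qquad \bar L_t=\hat L_{t-W-1},\qquad q_t=p(\bar L_t).$$

Each request also has an independent fair coin $c_t\in\{0,1\}$. If $c_t=1$, its arm is drawn from $q_t$. In MAB, only these requests are used for estimation:
$$\hat\ell_t(k)=\frac{2c_t\,\ell_t(k)\,\mathbb 1(a_t=k)}{q_t(k)}.\tag{2}$$
With experts, take $\hat\ell_t=\ell_t$ and $\gamma=\infty$.

**The correction.** For interior $t$, define
$$Z_t=4\sum_{s\in S_t}I_s\hat\ell_s,\qquad y_t=q_t+8\big(p(\bar L_t+Z_t)-q_t\big).\tag{3}$$
The factor $4$ compensates for seeing only the advanced requests. The factor $8$ compensates for using the correction with probability $1/8$. The entries of $y_t$ sum to one, but some may be negative.

> **Algorithm 1 (SFTRL).** Draw the swaps. When request $t$ is to be answered:
> 1. Compute $q_t$ and toss $c_t$.
> 2. If $t$ is interior, $J_t=1$ and $c_t=0$, draw $a_t\sim(y_t)_+/\|(y_t)_+\|_1$.
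> 3. Otherwise, draw $a_t\sim q_t$.
> 4. When the feedback of $t$ arrives, form $\hat\ell_t$.

Lemma 1 below shows that each step uses only feedback that has arrived.

## 4 SGS for OCO

Here $d_t\equiv\tau$, and we put $N=\Delta+1$. For parameters $\alpha,\theta>0$ and a convex function $F$, let $P[F]$ be the distribution on $\mathcal X$ with density proportional to
$$\exp\Big(-\theta\Big(F(x)+\frac{\|x\|^2}{2\alpha}\Big)\Big).$$
Write $s\equiv t$ for congruence modulo $N$. A learner with delay $\Delta$ could sample from $P[F_t]$, where $F_t=\sum_{s<t,\,s\equiv t}f_s$. SGS replaces $F_t$ by the estimate
$$\hat F_t=\sum_{s<t-W,\ s\equiv t}f_s+16J_t\sum_{s\in S_t,\ s\equiv t}I_sf_s .\tag{4}$$

> **Algorithm 2 (SGS).** Draw the swaps of Section 3. Answer each interior request $t$ with $x_t\sim P[\hat F_t]$. Answer the other requests with any point of $\mathcal X$.

## 5 Regret analysis

The analysis proceeds in the original order of the requests. Each algorithm is compared with a reference learner that suffers only the residual delays. All proofs are in the supplementary document.

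### 5.1 What the swaps reveal

**Lemma 1.** *The random swaps have the following properties.*

*(i) Every $s<t-W$ is visible to $t$.*

*(ii) If $t$ is interior and postponed, an advanced request $s\in[t-W,t-1]$ is visible to $t$ if and only if $s\in S_t$.*

*(iii) If $t$ is interior, then $J_t$ is independent of $(I_s)_{s<t}$ and has mean $1/4$. For $s\in S_t$ we have $\mathbb EI_s=1/4$, and for distinct $s,s'\in S_t$ we have $\mathbb E[I_sI_{s'}]\le1/16$.*

*Proof.* See Sec. A.

By (ii), the learner can compute (3) and (4) by summing over the relevant advanced requests whose feedback has arrived.

In SFTRL, realize a draw from $q_t$ using an independent uniform variable $U_t$. Let $\mathcal F_t$ be generated by $(c_s,U_s)_{s\le t}$. By induction, $\hat\ell_t$ is $\mathcal F_t$-measurable, so *the estimates are independent of the permutation*. Moreover, $\mathbb E[\hat\ell_t\mid\mathcal F_{t-1}]=\ell_t$, and in MAB
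$$\mathbb E[\hat\ell_t(k)^2\mid\mathcal F_{t-1}]\le 2/q_t(k).\tag{5}$$

### 5.2 Regret analysis of SFTRL

The derivative $\phi'$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $g$ be its inverse. The optimality conditions give $p_k(L)=g(\lambda(L)-L(k))$, where the scalar $\lambda(L)$ makes these entries sum to one. Define
$$h_k(L)=g'(\lambda(L)-L(k)),\qquad H(L)=\sum_kh_k(L),\qquad \nu(L)=h(L)/H(L).$$
The first two lemmas are deterministic.

**Lemma 2.** *Let $z\ge0$ and $x=\lambda(L+z)-\lambda(L)$. Then $0\le x\le\nu(L)^\top z$, and*
$$p_k(L)-h_k(L)z(k)\le p_k(L+z)\le e^{\eta x}p_k(L),\qquad h_k(L+z)\le e^{3\eta x/2}h_k(L),\tag{6}$$
$$p(L)^\top z-\tfrac12\sum_kh_k(L)z(k)^2\le\Phi(L+z)-\Phi(L)\le p(L)^\top z.\tag{7}$$

*Proof.* See Sec. B.1.

**Lemma 3.** *Let $\ell\in[0,1]^K$, let $\xi(k)\ge-1/(16\eta)$ for all $k$, and put $\bar\xi=\nu(L)^\top\xi$. Then*
$$\ell^\top\big(p(L+\xi)-p(L)\big)\le\sum_k\ell(k)h_k(L)\big(\bar\xi-\xi(k)\big)+3\eta\sum_kh_k(L)\xi(k)^2 .$$

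*Proof.* See Sec. B.2.

Lemma 3 needs no upper bound on $\xi$, which matters because the estimates (2) can be large.

From now on, assume $\eta W\le1/16$. The reference learner plays
$$p_t^*=p(\bar L_t+\mu_t),\qquad \mu_t=\sum_{s\in S_t}\ell_s .$$
It uses estimates for old requests and true losses for recent ones. The next lemma shows that SFTRL matches it up to a second-order term.

**Lemma 4.** *For every interior $t$,*
$$\mathbb E[\ell_t(a_t)\mid\mathcal F_{t-W-1}]\le\ell_t^\top p_t^*+32\eta\sum_{s\in S_t}\sum_kh_k(\bar L_t)\,\mathbb E[\hat\ell_s(k)^2\mid\mathcal F_{t-W-1}].$$

*Proof.* See Sec. B.3.

**Lemma 5.** *Let $v_s=\hat L_{s-1}+\sum_{j=s+1}^{s+W}\ell_j$. For every arm $k$,*
$$\mathbb E\sum_{t=1}^T\big(\ell_t^\top p_t^*-\ell_t(k)\big)\le\frac{\ln K}\eta+\frac{4\sqrt K}\gamma+\eta\Big(D_M+\frac T2\Big)+\sum_{s=1}^T\mathbb E\big[\Phi(v_s+\ell_s)-\Phi(v_s+\hat\ell_s)\big].$$

*Proof.* See Sec. B.4.

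In MAB, both lemmas involve samples drawn from older distributions. By (6), no probability grows by more than a factor $e$ unless $\lambda$ grows by more than $1/\eta$. Such growth within $W$ requests is rare.

**Lemma 6.** *In MAB, the event $\mathcal E_t=\{\lambda(\hat L_{t-1})-\lambda(\hat L_{t-W-1})>1/\eta\}$ has probability at most $3\eta\sqrt K$ for every $t\le T$.*

*Proof.* See Sec. B.5.

**Theorem 1.** *Let $\eta=\min\{1/(16W),\sqrt{(\ln K)/C}\}$.*

*(i) In MAB, SFTRL with $C=D+7\sqrt K\,T$ and $\gamma=1/(2\sqrt T)$ satisfies*
$$\mathrm{Reg}_T\le20\sqrt{KT}+2\sqrt{D\ln K}+56\,\tau\ln K .$$

*(ii) With experts, SFTRL with $C=D+3T$ satisfies*
$$\mathrm{Reg}_T\le2\sqrt{(3T+D)\ln K}+56\,\tau\ln K .$$

*Proof.* See Sec. B.6.

If $M\ge\tau/2$, one can take $D=0$ for every delay sequence. The cost of delay is then independent of $T$.

### 5.3 Regret analysis of SGS

The argument has the same two steps: match a reference learner on average, then bound its regret. Write $P[F](f)$ for the mean of $f$ under $P[F]$.

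**Lemma 7.** *For every interior $t$,*
$$\mathbb Ef_t(x_t)\le P[F_t](f_t)+15\,\theta^{1/2}\alpha^{3/2}W^2/N^2 .$$

*Proof.* See Sec. C.1.

**Theorem 2.** *Let $T\ge2$ and $d_t\equiv\tau$. With $\alpha=\sqrt{N/T}$ and $\theta=N\big(n\ln T/(W^2T^{1/4})\big)^{2/3}$, SGS satisfies*
$$\mathrm{Reg}_T\le\sqrt{(\Delta+1)T}+70\,\tau^{4/3}(n\ln T)^{1/3}T^{1/6}+12\tau .$$

*Proof.* See Sec. C.2.

### 5.4 Lower bounds

**Theorem 3.** *Let $d_t\equiv\tau$. Put $\kappa=\ln K$ if $M\le3\tau/4$, and $\kappa=1$ otherwise. There is a universal $c>0$ such that the worst-case regret of every learner is at least:*

*(i) $c\min\{T,\ \sqrt{KT}+\sqrt{\Delta T\ln K}+\tau\kappa\}$ in MAB;*

*(ii) $c\min\{T,\ \sqrt{(\Delta+1)T\ln K}+\tau\kappa\}$ with experts;*

*(iii) $\sqrt{T/2}$ in OCO on the unit ball, and also $\sqrt{(\Delta+1)T}-(\Delta+1)$ if $n\ge2$ and $2M\le\tau$.*

*Proof.* See Sec. D.

Regret with $K$ arms never exceeds $T$, so Theorems 1–3 give the following.

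**Corollary 1.** *Let $d_t\equiv\tau$ and $M\le3\tau/4$. Up to universal constants, the minimax regret is*
$$\min\{T,\sqrt{KT}+\sqrt{\Delta T\ln K}+\tau\ln K\}\quad\text{in MAB},$$
$$\min\{T,\sqrt{(\Delta+1)T\ln K}+\tau\ln K\}\quad\text{with experts}.$$
*For OCO on the unit ball with fixed $n\ge2$, $\tau$ and $M\le\tau/2$, the minimax regret divided by $\sqrt T$ converges to $\sqrt{\tau-2M+1}$.*

**Remark 1.** The dimension cannot be removed from Theorem 2. If $M\le3\tau/4$, $T\ge\tau$ and $n\ge9T/\tau$, nonsmooth losses on the unit ball force regret at least $\sqrt{\tau T}/21$ (Sec. D). Our refutation of the hypothesis of [15] thus concerns fixed dimension and growing $T$.

## 6 Conclusions

For bandits, experts and convex losses in fixed dimension, each slot of reordering is worth two slots of delay, until the delay leaves the leading term at $M=\lceil\tau/2\rceil$. Random swaps of a single length achieve this saving. For $M>3\tau/4$, our bounds leave the additive term between $\tau$ and $\tau\ln K$. The guarantees concern expected regret against an oblivious adversary, which the averaging argument uses in an essential way.

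---

# Supplementary Document

## A Proof of Lemma 1

(i) If $s\le t-W-1$, then $\sigma(s)+d_s\le s+m+\tau\le t-m-1<\sigma(t)$.

(ii) Here (1) reads $s-m+d_s<t+m$. Since $s<t$, this is equivalent to $s+r_s<t$.

(iii) We have $J_t=b_t(1-b_{t+m})$. Also $I_s=b_{s-m}(1-b_s)$ for $s>m$, and $I_s=0$ for $s\le m$. Thus $J_t$ depends on bits with index at least $t$, while $(I_s)_{s<t}$ depends on bits with smaller index. Every $s\in S_t$ exceeds $m$, so the stated means are $1/4$. If $|s-s'|=m$, then $I_sI_{s'}=0$. Otherwise the two indicators use disjoint bits and are independent. ∎

## B Proofs for SFTRL

We begin with elementary properties of $g$ and $\lambda$. We have
$$\phi''(x)=\frac1{\eta x}+\frac1{\gamma x^{3/2}},\qquad 0<-\phi'''(x)\le\frac{3\phi''(x)}{2x}.$$
Since $g'=1/\phi''(g)$ and $g''=-\phi'''(g)(g')^3$, it follows that
$$0<g'\le\eta g,\qquad 0<g''\le\tfrac32\eta g'.\tag{8}$$
Hence $g$ is increasing and convex. For $x\ge0$ and $u'\le u+x$,
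$$g(u')\le e^{\eta x}g(u),\qquad g'(u')\le e^{3\eta x/2}g'(u).\tag{9}$$

At every $L$,
$$h_k\le\min\{\eta p_k,\gamma p_k^{3/2}\},\qquad H\le\eta,\qquad \nu_k\le\sqrt K\,p_k.\tag{10}$$
For the last inequality, use $p_k^{3/2}\le\phi''(1)h_k\le p_k$ together with $\sum_kp_k^{3/2}\ge K^{-1/2}$.

Implicit differentiation gives $\nabla\lambda=\nu$, which is a probability vector. The function $\lambda$ is concave, because its hypograph $\{(L,x):\sum_kg(x-L(k))\le1\}$ is convex. Therefore, for every $\xi$,
$$\min_k\xi(k)\le\lambda(L+\xi)-\lambda(L)\le\nu(L)^\top\xi.\tag{11}$$
Finally, $\Phi$ is concave with $\nabla\Phi=p$, so it is nondecreasing in each coordinate.

### B.1 Proof of Lemma 2

The bounds on $x$ follow from (11). Put $u=\lambda(L)-L(k)$, so that $p_k(L+z)=g(u+x-z(k))$. The upper bounds in (6) follow from (9). Monotonicity and convexity of $g$ give
$$g(u+x-z(k))\ge g(u-z(k))\ge g(u)-g'(u)z(k),$$
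which is the lower bound in (6).

The upper bound in (7) is concavity of $\Phi$. For the lower bound, apply (6) inside the integral $\Phi(L+z)-\Phi(L)=\int_0^1p(L+wz)^\top z\,dw$. ∎

### B.2 Proof of Lemma 3

Evaluate $h$ and $H$ at $L$. Put
$$Q=\sum_kh_k\xi(k)^2,\qquad \delta=\lambda(L+\xi)-\lambda(L).$$
By (11), $-1/(16\eta)\le\delta\le\bar\xi$. Convexity of $g$ gives
$$\rho_k:=p_k(L+\xi)-p_k(L)-h_k(\delta-\xi(k))\ge0 .$$
Summing over $k$ yields $\rho:=\sum_k\rho_k=H(\bar\xi-\delta)$. Since $\delta\le\bar\xi$,
$$p_k(L+\xi)-p_k(L)\le h_k(\bar\xi-\xi(k))+\rho_k .$$
It therefore suffices to prove $\rho\le3\eta Q$.

Suppose first that $\delta>1/(2\eta)$. Then $\bar\xi>1/(2\eta)$ as well, and Jensen's inequality gives
$$\rho\le H\bar\xi\le2\eta H\bar\xi^2\le2\eta Q .$$

Suppose next that $\delta\le1/(2\eta)$, so that $\delta-\xi(k)\le9/(16\eta)$ for all $k$. Taylor's theorem, (8) and (9) give
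$$\rho_k\le\tfrac34e^{27/32}\eta h_k(\delta-\xi(k))^2\le\tfrac74\eta h_k(\delta-\xi(k))^2 .$$
Using $H\bar\xi=\rho+H\delta$ and $\delta\ge-1/(16\eta)$,
$$\sum_kh_k(\delta-\xi(k))^2=Q-H\delta^2-2\delta\rho\le Q+\frac{\rho}{8\eta}.$$
Thus $\rho\le\frac74\eta Q+\frac7{32}\rho$, which implies $\rho\le3\eta Q$. ∎

### B.3 Proof of Lemma 4

All expectations in this proof are conditional on $\mathcal F_{t-W-1}$. Write $\bar h_k=h_k(\bar L_t)$ and $\xi=Z_t-\mu_t$.

**Moments of $\xi$.** The conditioning fixes $q_s$ for every $s\le t$. Hence the estimates $\hat\ell_s$, $s\in S_t$, are independent of each other and of the swap bits, with means $\ell_s$. By Lemma 1(iii), $\mathbb E\xi=0$, and distinct summands of $Z_t(k)$ have nonpositive covariance. Therefore
$$\mathbb E\,\xi(k)^2\le4\sum_{s\in S_t}\mathbb E\,\hat\ell_s(k)^2.\tag{12}$$

**The average action.** The event $\{J_t=1,c_t=0\}$ has probability $1/8$ and is independent of $Z_t$. Since $\|(y_t)_+\|_1\ge1$, the mean loss of the corrected distribution is at most
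$$\ell_t^\top(y_t)_+\le\ell_t^\top y_t+\|(y_t)_-\|_1 .$$
By (3), $\frac78q_t+\frac18y_t=p(\bar L_t+Z_t)$. It follows that
$$\mathbb E\,\ell_t(a_t)\le\mathbb E\,\ell_t^\top p(\bar L_t+Z_t)+\tfrac18\mathbb E\|(y_t)_-\|_1.\tag{13}$$

**The first term of (13).** Every entry of $\mu_t$ lies in $[0,W]$, and $W\le1/(16\eta)$. So Lemma 3 applies at $L=\bar L_t+\mu_t$, and its linear term has mean zero. Lemma 2 gives $h_k(L)\le e^{3/32}\bar h_k$. Consequently,
$$\mathbb E\,\ell_t^\top p(\bar L_t+Z_t)\le\ell_t^\top p_t^*+4\eta\sum_k\bar h_k\,\mathbb E\,\xi(k)^2 .$$

**The second term of (13).** By (6) and $q_t(k)\ge\bar h_k/\eta$,
$$y_t(k)\ge q_t(k)-8\bar h_kZ_t(k)\ge8\bar h_k\Big(\frac1{16\eta}-\xi(k)\Big).$$
The inequality $(x-a)_+\le x^2/(4a)$, valid for $a>0$, now gives $\frac18(y_t(k))_-\le4\eta\bar h_k\xi(k)^2$.

Adding the two bounds and applying (12) proves the lemma. ∎

### B.4 Proof of Lemma 5

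Let $A_t=\bar L_t+\sum_{s=t-W}^{t-1}\ell_s$. Then $A_1=0$ and $A_{T+W+1}=\hat L_T$.

The vector $A_t-(\bar L_t+\mu_t)$ is the sum of the losses $\ell_s$ with $s<t\le s+r_s$. Let $n_t$ be the number of these losses, so that $\sum_tn_t\le D_M$. By (6), (7) and $H\le\eta$,
$$\ell_t^\top p_t^*\le\ell_t^\top p(A_t)+\eta n_t\le\Phi(A_t+\ell_t)-\Phi(A_t)+\eta\big(n_t+\tfrac12\big).\tag{14}$$

With $s=t-W$, we have $A_t+\ell_t=v_s+\ell_s$ and $A_{t+1}=v_s+\hat\ell_s$. Telescope over $t=1,\dots,T+W$, recalling that losses vanish outside $\{1,\dots,T\}$. This gives
$$\sum_{t=1}^T\big[\Phi(A_t+\ell_t)-\Phi(A_t)\big]=\Phi(\hat L_T)-\Phi(0)+\sum_{s=1}^T\big[\Phi(v_s+\ell_s)-\Phi(v_s+\hat\ell_s)\big].$$
Finally, $\Phi(\hat L_T)\le\hat L_T(k)$ and $\Phi(0)=-(\ln K)/\eta-4\sqrt K/\gamma$. Sum (14) over $t\le T$, take expectations, and use $\mathbb E\hat L_T(k)=\sum_t\ell_t(k)$. ∎

### B.5 Proof of Lemma 6

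Let $X_s=\lambda(\hat L_s)-\lambda(\hat L_{s-1})$ and $\nu=\nu(\hat L_{s-1})$. By (11), $0\le X_s\le\nu^\top\hat\ell_s$. Hence $\mathbb E[X_s\mid\mathcal F_{s-1}]\le1$.

The event $\mathcal E_s$ belongs to $\mathcal F_{s-1}$. On its complement, (6) and (10) give $\nu_k\le e\sqrt K\,q_s(k)$. The estimate $\hat\ell_s$ has at most one nonzero entry, so by (5), on $\mathcal E_s^c$,
$$\mathbb E[X_s^2\mid\mathcal F_{s-1}]\le2\sum_k\frac{\nu_k^2}{q_s(k)}\le2e\sqrt K .$$

We argue by induction on $t$. For $t\le1$, the event $\mathcal E_t$ is empty. In general, $\mathcal E_t$ implies that one of
$$\Sigma_1=\sum_{s=t-W}^{t-1}X_s\mathbb 1(\mathcal E_s),\qquad \Sigma_2=\sum_{s=t-W}^{t-1}X_s\mathbb 1(\mathcal E_s^c)$$
exceeds $1/(2\eta)$. Markov's inequality and the induction hypothesis give
$$\Pr\big(\Sigma_1>1/(2\eta)\big)\le2\eta W\cdot3\eta\sqrt K\le\tfrac38\eta\sqrt K .$$

The conditional means of the terms of $\Sigma_2$ sum to at most $W\le1/(16\eta)$. Subtracting them leaves a sum of martingale differences with second moment at most $2eW\sqrt K$. By Chebyshev's inequality,
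$$\Pr\big(\Sigma_2>1/(2\eta)\big)\le2eW\sqrt K\,(16\eta/7)^2\le2\eta\sqrt K .$$
The two probabilities sum to less than $3\eta\sqrt K$. ∎

### B.6 Proof of Theorem 1

On the non-interior requests, the loss of SFTRL exceeds that of the reference learner by at most $5\tau$ in total. Also, the choice of $\eta$ gives
$$5\tau+\frac{\ln K}\eta+\eta C\le5\tau+16W\ln K+2\sqrt{C\ln K}\le56\tau\ln K+2\sqrt{C\ln K}.\tag{15}$$

**Experts.** The error term of Lemma 4 is at most $32\eta^2W\le2\eta$, and the last sum in Lemma 5 vanishes. Thus
$$\mathrm{Reg}_T\le5\tau+\frac{\ln K}{\eta}+\eta(D+3T),$$
and (15) proves (ii).

**MAB.** First consider the error term of Lemma 4. The event $\mathcal E_{t-W}$ belongs to $\mathcal F_{t-W-1}$. On its complement, $\lambda(\bar L_t)-\lambda(\bar L_s)\le1/\eta$ for all $s\in S_t$, so $q_t\le e\,q_s$ by (6). By (5) and (10), the error term is then at most
$$64e\,\eta W\gamma\sum_k\sqrt{q_t(k)}\le11\gamma\sqrt K .$$
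On $\mathcal E_{t-W}$, use $\ell_t(a_t)\le1$. Lemma 6 then gives, for interior $t$,
$$\mathbb E\,\ell_t(a_t)\le\mathbb E\,\ell_t^\top p_t^*+11\gamma\sqrt K+3\eta\sqrt K.\tag{16}$$

Next consider the last sum in Lemma 5. The vector $v_s$ is $\mathcal F_{s-1}$-measurable and satisfies $v_s\ge\bar L_s$. On $\mathcal E_s^c$,
$$\lambda(v_s)-\lambda(\bar L_s)\le W+\frac1\eta\le\frac{17}{16\eta},$$
so $p(v_s)\le3q_s$ by (6). On this event, (7), (5) and (10) yield
$$\mathbb E\big[\Phi(v_s+\ell_s)-\Phi(v_s+\hat\ell_s)\mid\mathcal F_{s-1}\big]\le\sum_k\frac{h_k(v_s)}{q_s(k)}\le3\gamma\sqrt K .$$
On $\mathcal E_s$ the difference is at most one, because $\Phi(v_s+\ell_s)\le\Phi(v_s)+1\le\Phi(v_s+\hat\ell_s)+1$. By Lemma 6, each term of the sum has expectation at most $3\gamma\sqrt K+3\eta\sqrt K$.

Combining this with (16) and Lemma 5,
$$\mathrm{Reg}_T\le5\tau+\frac{\ln K}\eta+\eta\big(D+7\sqrt K\,T\big)+\frac{4\sqrt K}\gamma+14\gamma\sqrt K\,T .$$
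The last two terms sum to $15\sqrt{KT}$. Since $\ln K\le(2/e)\sqrt K$, we have $2\sqrt{C\ln K}\le2\sqrt{D\ln K}+5\sqrt{KT}$. Now (15) proves (i). ∎

## C Proofs for SGS

We use the following form of the Brascamp–Lieb inequality [6]; see also [5]. Let a distribution on a convex body have density proportional to $e^{-V}$, where $V(x)-\|x\|^2/(2v)$ is convex. Then every Lipschitz function $f$ satisfies
$$\operatorname{Var}(f)\le v\,\mathbb E\|\nabla f\|^2.\tag{17}$$
For convex $F$, this applies to $P[F]$ with $v=\alpha/\theta$.

### C.1 Proof of Lemma 7

Every $s\in[t-W,t-1]$ with $s\equiv t$ satisfies $s+\Delta<t$, and so lies in $S_t$. There are at most $W/N$ such indices. Therefore
$$\xi:=\hat F_t-F_t=\sum_{s\in S_t,\ s\equiv t}(16J_tI_s-1)f_s .$$
By Lemma 1(iii), each coefficient has mean zero and variance $15$. Let $\Lambda$ be the sum of their absolute values. Then $\xi$ is $\Lambda$-Lipschitz, and $\mathbb E\Lambda^2\le15W^2/N^2$ by Cauchy–Schwarz.

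Fix the swaps. For $u\in[0,1]$, the function $F_t+u\xi=(1-u)F_t+u\hat F_t$ is convex. Let $P_u=P[F_t+u\xi]$ and $\psi(u)=P_u(f_t)$. Differentiating under the integral,
$$\psi'(u)=-\theta\operatorname{Cov}_{P_u}(f_t,\xi),\qquad \psi''(u)=\theta^2\operatorname{Cov}_{P_u}\big(f_t,(\xi-P_u(\xi))^2\big).$$
By (17), $\operatorname{Var}_{P_u}(f_t)\le v$ and
$$\operatorname{Var}_{P_u}\big((\xi-P_u(\xi))^2\big)\le4v\Lambda^2\operatorname{Var}_{P_u}(\xi)\le4v^2\Lambda^4 .$$
Hence $|\psi''|\le2\theta^2v^{3/2}\Lambda^2$, and
$$\psi(1)\le\psi(0)+\psi'(0)+\theta^{1/2}\alpha^{3/2}\Lambda^2 .$$
The distribution $P_0$ does not depend on the swaps, and $\psi'(0)$ is linear in $\xi$. So $\psi'(0)$ has mean zero. Averaging over the swaps proves the lemma. ∎

### C.2 Proof of Theorem 2

Define
$$\Psi(F)=-\frac1\theta\ln\int_{\mathcal X}e^{-\theta(F(x)+\|x\|^2/(2\alpha))}\,dx .$$
The map $u\mapsto\Psi(F_t+uf_t)$ has derivative $P[F_t](f_t)$ at zero. By (17), its second derivative on $[0,1]$ is at least $-\theta v=-\alpha$. Thus
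$$P[F_t](f_t)\le\Psi(F_t+f_t)-\Psi(F_t)+\alpha/2.\tag{18}$$

Fix a comparator $x^*\in\mathcal X$. Consider a residue class modulo $N$ with $T'$ requests, and let $F$ be the sum of its losses. The set $(1-1/T)x^*+\mathcal X/T$ lies in $\mathcal X$ and has volume $T^{-n}\operatorname{vol}(\mathcal X)$. On this set, $F\le F(x^*)+2T'/T$ and $\|x\|\le1$. The integral defining $\Psi(0)$ is at most $\operatorname{vol}(\mathcal X)$. Therefore
$$\Psi(F)-\Psi(0)\le F(x^*)+\frac{2T'}T+\frac1{2\alpha}+\frac{n\ln T}\theta .$$

Telescope (18) within each class and sum over the $N$ classes. Apply Lemma 7 to the interior requests, and charge at most $2$ to each of the others. This gives
$$\mathrm{Reg}_T\le\frac N{2\alpha}+\frac{\alpha T}2+\frac{Nn\ln T}\theta+\frac{15\,\theta^{1/2}\alpha^{3/2}W^2T}{N^2}+2+10\tau .$$
The first two terms sum to $\sqrt{NT}$. The next two sum to at most $16W^{4/3}(n\ln T)^{1/3}T^{1/6}$. Using $W\le3\tau$ completes the proof. ∎

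## D Proofs of the lower bounds

It suffices to lower bound the regret averaged over a random loss sequence that is independent of the learner's randomness. We prove the terms of (i) and (ii) separately. They combine because the largest of $\min\{T,x_1\}$, $\min\{T,x_2\}$, $\min\{T,x_3\}$ is at least $\frac13\min\{T,x_1+x_2+x_3\}$. Lower bounds for experts also hold for MAB.

Let $j_0=\lfloor\log_2K\rfloor$. Label the arms by vectors in $\{\pm1\}^{j_0}$, using every label at least once. A block of requests *tests coordinate $j$* if it has its own independent fair sign $\epsilon$, and each of its requests gives loss $1$ to the arms whose $j$th label differs from $\epsilon$ and loss $0$ to the others.

A request is *blind* if no request of its block is visible to it. This depends only on $\sigma$. The answer to a blind request is independent of its block's sign, so in a testing block its expected loss is $1/2$. We also use Khintchine's inequality $\mathbb E|\epsilon_1+\dots+\epsilon_j|\ge\sqrt{j/2}$ for independent fair signs [16].

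**The term $\tau$.** Let all requests form one testing block. The best arm has zero loss, and the requests in the first $\min\{T,\tau\}$ slots are blind. The regret is at least $\frac12\min\{T,\tau\}$.

**The term $\sqrt{(\Delta+1)T\ln K}$.** Use blocks of $N=\Delta+1$ consecutive requests. Every request is then blind. This is immediate if $\Delta=0$. If $\Delta>0$, condition (1) implies $s+\Delta<t$, which cannot hold within a block.

Let $n_1=\lfloor T/N\rfloor$. If $n_1=0$, then $T\le\tau$ and the previous bound applies. Otherwise put $j_1=\min\{j_0,n_1\}$ and $n_2=\lfloor n_1/j_1\rfloor$. Test each of $j_1$ coordinates with $n_2$ blocks, and give all remaining requests zero loss. The best arm follows the majority sign in each coordinate. The regret is therefore at least
$$\frac{j_1N}2\sqrt{\frac{n_2}2}\ \ge\ \frac N4\sqrt{j_1n_1}\ \ge\ \frac18\min\{T,\sqrt{j_0NT}\}.$$

**The term $\tau\ln K$ for $M\le3\tau/4$.** Cut the requests into $n_0=\lceil T/B\rceil$ consecutive blocks of length at most $B=\lceil\tau/8\rceil$. If $t$ is not blind, some $s\ge t-B+1$ is visible to it. Then
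$$\sigma(t)-t\ge\tau-M-B+2\ge\tau/8 .$$
All displacements are at least $-3\tau/4$, and they sum to zero. Hence at least $T/7$ requests are blind, whatever $\sigma$ is.

Choose $j_1=\min\{j_0,n_0\}$ blocks uniformly at random, and let them test distinct coordinates. Give all other requests zero loss. The best arm has zero loss, so the regret is at least $j_1T/(14n_0)$. If $j_1=n_0$, this equals $T/14$. Otherwise $n_0\ge2$, so $T/n_0\ge B/2$ and the regret is at least $j_0\tau/224$.

**The term $\sqrt{KT}$.** By [3, Thm. 5.1], there is a random loss sequence on which every MAB algorithm without delay has regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$. That sequence is i.i.d. given a hidden best arm. A permutation chosen in advance leaves its law unchanged, and delay only withholds information. The bound thus applies here, which completes (i) and (ii).

**OCO.** Take $f_t(x)=\epsilon_tx(1)$ with independent fair signs. The learner has expected loss zero, so the regret is at least $\sqrt{T/2}$.

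For $n\ge2$ and $2M\le\tau$, we use a block version of the orthogonal adversary of [1]. In the $j$th block of $N$ requests, set $f_t(x)=\epsilon_ju_j^\top x$. Here $u_j$ is a unit vector orthogonal to $\sum_{i<j}\epsilon_iu_i$, chosen as a function of the earlier signs. Leftover requests have zero loss.

Since $2M\le\tau$, condition (1) implies $s+\Delta<t$, so only earlier blocks are visible to a request. The learner's expected loss is therefore zero. The best point of the unit ball has loss $-N\sqrt{\lfloor T/N\rfloor}\le-\sqrt{NT}+N$. This proves (iii). ∎

**Proof of Remark 1.** Use the $n_0\le9T/\tau$ blocks of length at most $B$ defined above. In block $j$, set $f_t(x)=|x(j)-\epsilon_j/\sqrt{n_0}|$. Some point of the unit ball has zero total loss. Each of the at least $T/7$ blind requests costs at least $1/\sqrt{n_0}$ in expectation. The regret is thus at least $T/(7\sqrt{n_0})\ge\sqrt{\tau T}/21$. ∎
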